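# Only Gaussianity and Reflection Survive: Conformal Steps and Autoregressions on Ergodic Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The conformal rank map, followed by the probit, can serve as an interior step of a forecasting chain. It has no parameter and it ignores the state. We determine what its large-sample version can do when alternated with stable autoregressive filters. Let the input be stationary and ergodic, with a continuous marginal and finite mutual information between present and past. After one Gaussianizing step there are three cases. A Gaussian stream reaches exactly the Gaussian laws. A non-Gaussian stream whose law is invariant under a change of sign reaches exactly the laws with that symmetry. Any other stream reaches every law. Here the targets are the stationary laws with standard normal marginal and finite information, and reaching means approximation both in distribution and in entropy rate. In particular the conformal information gap can be made arbitrarily small. If the input also has finite variance and finite entropy rate, a Bayes pool over chains with empirical rank maps attains the entropy rate almost surely. We give no bound on depth.

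## 1 Introduction

A pooled conformal step treats every state alike. It corrects the marginal law of a residual and leaves its dependence on the state untouched. Under the log score the remaining loss is a mutual information, the conformal information gap of Cotton (2026).

The source paper for this work proposes that the step need not come last. It interpolates the fence-post map

$$E_n(r)=\frac{1+\#\{i\le n:R_i\le r\}}{n+1},$$

composes it with the probit, and admits the result, *gaussianize*, to a grammar of invertible causal transforms. In its experiments an autoregression fitted after the step improves the average score. It ends by asking which properties survive composition.

We answer that question for two letters, gaussianize and the autoregressive filter, on ergodic input with finite gap. Among properties of the law that are stable under approximation, two survive: Gaussianity and reflection symmetry. Nothing else restricts what a chain can produce.

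In particular, every such input can be carried close to independent Gaussian noise in relative entropy per observation. This includes volatility clustering and regime switching, although the chain has no scale model and no regime variable. Enough unconditional calibration steps, with suitable linear filters between them, give approximate conditional calibration.

The difficulty is that the designer does not control the nonlinearity. Gaussianize is determined by the law it receives. It erases any bias or gain placed before it, and on a Gaussian marginal it is affine. All nonlinearity must be drawn from the data, and the step exists to remove it.

The proof has two parts. Section 3 shows that one nonzero higher cumulant, however small, lets a time-invariant chain build a clock. Section 4 shows that a chain with a clock can make a pooled step act conditionally. Section 5 passes to empirical rank maps, and Section 6 discusses earlier work.

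## 2 Two letters and their reach

A *stream* is a two-sided stationary real process $Y$ with $E|Y_0|<\infty$ and finite differential entropy rate

$$h(Y)=\inf_n n^{-1}h(Y_1,\dots,Y_n)=h(Y_0\mid Y_{<0}).$$

Its *gap* is $\Gamma(Y)=h(Y_0)-h(Y)=I(Y_0;Y_{<0})$. We write $N$ for a standard normal variable, $\Phi$ and $\varphi$ for its distribution function and density, and $h_N$ for its entropy.

There are two letters.

- The *rung* is $(GY)_t=g(Y_t)$, where $g=\Phi^{-1}\circ F$ and $F$ is the distribution function of $Y_0$. We call $g$ the Gaussianizer of $Y_0$.
- A *filter* is $(CY)_t=Y_t+c_1Y_{t-1}+\dots+c_pY_{t-p}$, where the real polynomial $C(z)=1+\sum c_jz^j$ has no zero in $|z|\le1$.

A *word* is a finite composition of letters. Every filter factors into filters of order at most two, so AR(2) letters suffice throughout.

A filter has a summable causal inverse, and a rung is almost surely injective. Both preserve the past $\sigma$-field, and

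$$h(CY)=h(Y),\qquad h(GY)=h(Y)+h_N-h(Y_0).\tag{1}$$

A stream is *normalized* if its marginal is standard normal. It is *symmetric* if $Y$ and $-Y$ have the same law as processes. One rung turns any stationary process with a continuous marginal and $I(Y_0;Y_{<0})<\infty$ into a normalized stream with the same gap.

For normalized $X$ and $Y$, say that $X$ *reaches* $Y$ if there are words $w_j$, each ending in $G$, such that the finite-dimensional laws of $w_jX$ converge weakly to those of $Y$ and $\Gamma(w_jX)\to\Gamma(Y)$.

**Theorem 1 (Three cases).** *Let $X$ be an ergodic normalized stream. The normalized streams that $X$ reaches are exactly:*

1. *the Gaussian ones, if $X$ is a Gaussian process;*
2. *the symmetric ones, if $X$ is symmetric and not Gaussian;*
3. *all of them, if $X$ is not symmetric.*

**Corollary 2 (Nothing else survives).**

*(a) Let a set of normalized laws be closed under words ending in $G$ and under the limits above. Among the ergodic normalized laws it contains none, exactly the Gaussian ones, exactly the symmetric ones, or all.*

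*(b) For every ergodic normalized $X$ and every $\varepsilon>0$, some word gives a normalized $Y=wX$ with $\Gamma(Y)<\varepsilon$. For this word,*

$$E\sup_B\big|\Pr\{Y_0\in B\mid X_{<0}\}-\Pr\{N\in B\}\big|\le\sqrt{\varepsilon/2}.$$

*Proof.* For (a), apply the theorem to an ergodic member in the highest-numbered case that occurs. For (b), white Gaussian noise is a target in all three cases. The display is Pinsker's inequality, since $X$ and $Y$ have the same past. ∎

For the proof we extend the notion of limit to all streams. Write $Y^j\to Y$ if the finite-dimensional laws converge weakly, $E|Y^j_0|\to E|Y_0|$, and $h(Y^j)\to h(Y)$. This convergence is metrizable.

**Lemma 3 (The letters are continuous).** *Under the first two conditions, block entropies and the entropy rate are upper semicontinuous. The third condition therefore reduces to $\liminf h(Y^j)\ge h(Y)$. The gap and both letters are continuous.*

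*Proof.* The entropy of a block is its cross-entropy against a product Laplace density minus its relative entropy from that density. The first term converges and the second is lower semicontinuous. An infimum of upper semicontinuous functions is upper semicontinuous.

If $Y^j\to Y$, this gives $\limsup\Gamma(Y^j)\le\Gamma(Y)$. Mutual information is weakly lower semicontinuous, so the gap converges. The marginal distribution functions converge uniformly, because their limit is continuous. Now use (1). ∎

We also admit the maps $y\mapsto ay+b$ with $a>0$ as auxiliary letters. Fix $X$, and call a stream *reachable* if it is a limit of words applied to $X$. The reachable set is closed under limits and, by Lemma 3, under letters. The auxiliary letters pass through filters, up to a change of $b$, and the next rung erases them. Appending a rung shows that $X$ reaches every reachable normalized stream.

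Both letters preserve Gaussianity and symmetry, and so do weak limits. This proves the restrictions in Theorem 1.

The Gaussian case is classical. The finite-order prediction-error filters of $X$ have no zeros in the closed disc, and their outputs converge to the innovations. So white noise is reachable. Given a Gaussian target, add $1/j$ to the $j$th Fejér mean of its spectral measure. By the Fejér–Riesz theorem this is the spectrum of scaled, filtered white noise. These laws converge to the target. By Jensen's inequality and the Kolmogorov–Szegő formula, their entropy rates are at least the target's.

Through Section 4, $X$ is not Gaussian. We call cases 2 and 3 the *symmetric* and *asymmetric* cases, and set

$$\mathcal R=\{4,6,8,\dots\}\ \text{ and }\ \mathcal R=\{3,5,7,\dots\}$$

respectively. Laws with Gaussian marginals are determined by their moments. So $X$ has a nonzero joint cumulant of some order $r_0\in\mathcal R$.

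## 3 A chain can build a clock

A *line* at frequency $\omega$ is a stationary complex process $\xi_t=e^{i\omega t}\xi_0$. The line of $Y$ at $\omega$ is

$$(\Pi_\omega Y)_t=\lim_n \frac1n\sum_{j=1}^ne^{i\omega j}Y_{t-j}.$$

The limit exists in $L^1$ by the mean ergodic theorem, and in $L^2$ if $Y$ is square integrable.

Call $\omega=(\omega_1,\dots,\omega_J)$ *generic* if $e^{i\nu\cdot\omega}$ is not an eigenvalue of the shift of $X$ for any nonzero $\nu\in\mathbb Z^J$. The eigenvalues form a countable group. Genericity implies $\nu\cdot\omega\notin\pi\mathbb Z$.

**Lemma 4 (Lines are free).** *Let $Y$ be a stream.*

*(a) If $\xi$ is a finite family of lines, jointly stationary with $Y$, then $h(Y)=h(Y_0\mid Y_{<0},\xi)$. Adding an integrable function of $\xi_t$ to $Y_t$ does not change the entropy rate.*

*(b) For $\omega\notin\pi\mathbb Z$ and $c\in\mathbb C$, the stream $Y+2\operatorname{Re}(c\,\Pi_\omega Y)$ is a limit of filtered versions of $Y$.*

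*(c) Let $\xi$ be independent of $X$, with generic frequencies $\omega$. If $Y$ is a square-integrable stationary function of $(X,\xi)$, then $Y-E[Y\mid\xi]$ has no line at $\nu\cdot\omega$ for any $\nu\in\mathbb Z^J$.*

*Proof.* (a) Monomials in the variables $\xi^j_0/(1+|\xi^j_0|)$ and their conjugates are bounded eigenfunctions of the shift, and their span is dense in $L^2(\xi)$. For such an $f$, stationarity makes $\|E[f\mid Y_{<t}]\|_2$ independent of $t$. Hence $E[f\mid Y_{\le0}]=E[f\mid Y_{<0}]$. So $Y_0$ and $\xi$ are conditionally independent given $Y_{<0}$. Apply this before and after the addition.

(b) For $|c|<1/2$, the polynomial $1+\frac2n\sum_{j=1}^n\operatorname{Re}(ce^{i\omega j})z^j$ is a filter. Its output converges in $L^1$ to the stated stream, whose entropy rate is $h(Y)$ by (a). The line has been multiplied by $1+c$. Finite products of such factors give every nonzero multiplier, and a further limit gives zero.

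(c) The difference is an $L^2$ limit of sums of products $f(X)u(\xi)$, with $Ef=0$ and $u$ an eigenfunction of some frequency $\nu'\cdot\omega$. The line of such a product at $\nu\cdot\omega$ is $u\,\Pi_{(\nu-\nu')\cdot\omega}f$. It vanishes by genericity if $\nu\ne\nu'$, and by ergodicity otherwise. ∎

So existing lines can be rescaled or deleted. The next lemma creates them. A *source* is a reachable stream that is a stationary function of $X$, with mean zero and all moments finite.

**Lemma 5 (Resonance gives Gaussian lines).** *Let $W$ be a source, $J\ge1$, and $I\subset(0,\pi)$ an open interval. There are generic $\omega_1,\dots,\omega_J\in I$ such that $Z+\delta W$ is reachable for every $\delta>0$. Here*

$$Z_t=\sqrt2\operatorname{Re}\zeta_t,\qquad \zeta_t=J^{-1/2}\sum_{j=1}^J\xi_je^{i\omega_jt},$$

*and the $\xi_j$ are independent standard complex Gaussians, independent of $X$.*

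*Proof.* Take $n$ odd, $b_0=1/2$, and $b_j=1-j/n$ for $0<j<n$. Put

$$\xi^n_t(\omega)=n^{-1/2}\sum_{j<n}b_je^{i\omega j}W_{t-j}.$$

Positivity of the Fejér kernel gives $\operatorname{Re}\sum b_jz^j\ge0$ on the closed disc. So $W+\operatorname{Re}\xi^n(\omega)=C_nW$, where $C_n$ is a filter times the scalar $1+\frac12n^{-1/2}$. Summation by parts gives

$$\|\xi^n_{t+1}-e^{i\omega}\xi^n_t\|_2\le2n^{-1/2}\|W_0\|_2.\tag{2}$$

We need frequencies at which $\xi^n$ neither vanishes nor escapes. Let $y_1,\dots,y_n$ be the coordinates of $(b_jW_{-j})_{j<n}$ in the real orthonormal Fourier basis. Apart from the constant coordinate, they are $\sqrt2$ times the real and imaginary parts of $\xi^n_0$ at the Fourier frequencies. We have

$$\sum Ey_i^2\le nEW_0^2,\qquad \sum h(y_i)\ge nh(W)+\sum\log b_j\ge-O(n).$$

Since $h(y)\le Ey^2+1$, the numbers $e_i=2Ey_i^2+1-h(y_i)$ dominate both $Ey_i^2$ and $-h(y_i)$. Their sum is $O(n)$.

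For a large constant $M$ and all large $n$, at least half of $I$ therefore lies within $2\pi/n$ of a Fourier frequency whose two coordinates have $e_i\le M$. The set of $\omega\in I$ for which this happens infinitely often has positive measure. Choose generic $\omega_1,\dots,\omega_J$ from it.

Fix one of them, $\omega$, and pass to a weak limit $(W,\xi)$ along the corresponding Fourier frequencies. By (2), $\xi$ is a line at $\omega$. It has finite variance, and it is nonzero by upper semicontinuity of entropy.

For bounded $u$, the conditional expectation of $u(|\xi_0|)(\xi_0/|\xi_0|)^k$ given $W$ is an eigenfunction of frequency $k\omega$. It is zero for $k\ne0$ and constant for $k=0$. So $\xi$ is rotation invariant and independent of $W$. By Lemma 4(a), $C_nW\to W+\operatorname{Re}\xi$ as streams.

Now suppose $W+L$ is reachable, where $L$ is the real part of a sum of lines at the $\omega_j$, independent of $W$. Lemma 4(b) makes $W+C_n^{-1}L$ reachable, and hence $C_nW+L$. The limit adds one more independent line. Add $m$ independent copies at each frequency, rescale each frequency to the required variance, and let $m\to\infty$. The central limit theorem and Lemma 4(a) finish the proof. ∎

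Apply a rung to $Z+\delta W$, with Gaussianizer $g$, and write

$$Y'=g(Z+\delta W)=m(Z)+\delta V,\qquad m(z)=Eg(z+\delta W_0)=\sum_{k\ge1}c_k\,\mathrm{He}_k(z).$$

Here $\mathrm{He}_k$ are the monic Hermite polynomials, and $c_0=0$. The functions $g$ and $m$ do not depend on $J$ or on the frequencies. The following form of the Cornish–Fisher expansion is proved in Appendix A. We write $\kappa_r$ for the $r$th cumulant.

**Lemma 6 (Cumulants become harmonics).** *As $\delta\to0$, $\|Y'_0-Z_0-\delta W_0\|_2=O(\delta^2)$, $c_1\to1$, and*

$$c_k=-\frac{\kappa_{k+1}(W_0)}{(k+1)!}\,\delta^{k+1}+O(\delta^{k+2}),\qquad k\ge2.$$

The rung does little harm to $W$. By Lemma 6, equation (1) and the Gaussian entropy bound, uniformly in $J$,

$$\|V_0-W_0\|_2=O(\delta),\qquad h(Y'/\delta)\ge h(W)-\tfrac12\log(1+\delta^2EW_0^2).\tag{3}$$

The stream $m(Z)$ is an orthogonal sum of lines at the distinct frequencies $\nu\cdot\omega$. By Lemma 4(c), $V$ has no line at any of them. Let $P_{pq}$ project onto those $\nu$ with $p$ entries $1$, $q$ entries $-1$, and the rest zero.

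Let $H_{pq}(\zeta)$ be the complex Hermite polynomials, that is, the Wick products of $\zeta^p\bar\zeta^q$. They form an orthogonal basis of $L^2$ of a standard complex Gaussian (Itô, 1952), and

$$\mathrm{He}_k(Z_0)=2^{-k/2}\sum_{p+q=k}\binom kpH_{pq}(\zeta_0).$$

Expand $H_{pq}(\zeta_0)$ in Wick products of the $\xi_j$. The terms with distinct indices lie in the range of $P_{pq}$. The others carry a fraction $O(1/J)$ of the squared norm. Approximating $m$ by finite Hermite sums gives, for fixed $\delta$ and $k=p+q$,

$$\Big\|P_{pq}\,m(Z_0)-c_k2^{-k/2}\binom kpH_{pq}(\zeta_0)\Big\|_2\to0\qquad(J\to\infty).\tag{4}$$

In particular $P_{00}\,m(Z_0)\to0$.

A source thus supplies polynomials of degree $k$ whenever its cumulant of order $k+1$ is nonzero. We were given only one such cumulant.

**Lemma 7 (One cumulant yields the others).** *For every $K$, $X$ is a limit of sources $W$ with $\kappa_r(W_0)\ne0$ for all $r\in\mathcal R$ with $r\le K$.*

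*Proof.* If a stream $Y$ has a nonzero joint cumulant of order $r$, then $\kappa_r(\sum_{j\le p}a_jY_{-j})$ is a nonzero polynomial in $a$ for large $p$. So any scaled filter has arbitrarily small perturbations whose output has $\kappa_r\ne0$. Finitely many orders can be handled at once.

Take a source $W=CX$ close to $X$ with $\kappa_{r_0}(W_0)\ne0$. Put $k_0=r_0-1$. For small $\delta$, Lemma 6 gives $c_{k_0}\ne0$. Take $J$ divisible by $r2^r$ for all $r\le K$. We claim that $Y'$ has a nonzero joint cumulant of each order $r\in\mathcal R$ with $r\le K$.

Suppose the claim fails for some $r$. Then joint cumulants of order $r$ vanish on the closed span of the $Y'_t$ in $L^r$. For $\tau$ in the $J$-torus put $Z(\tau)=\sqrt{2/J}\operatorname{Re}\sum\xi_je^{i\tau_j}$. For a trigonometric polynomial $u$, Lemma 4(c) and equidistribution give

$$\frac1n\sum_{t=-n}^{-1}u(t\omega)Y'_t\to\int u(\tau)\,m(Z(\tau))\,d\tau$$

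in $L^2$. The averages are bounded in $L^{2r}$, so they converge in $L^r$. Taking Fejér kernels for $u$ shows that the span contains $m(Z(\tau))$ for every $\tau$.

Choose $\tau^1,\dots,\tau^r$ as follows. Split the $J$ indices into $r$ equal groups, one for each edge $e=\{a,a+1\}$ of an $r$-cycle. In group $e$, let $(\tau_j^b)_{b\ne a+1}$ run equally often through $\{0,\pi\}^{r-1}$, and set $\tau_j^{a+1}=\tau_j^a+\beta_e$. The standard Gaussians $Z^a=Z(\tau^a)$ then have correlation $\rho_e=r^{-1}\cos\beta_e$ on each edge and zero elsewhere.

So the joint cumulant of $m(Z^1),\dots,m(Z^r)$ vanishes for all $\rho$ near zero. Choose integers $n_e\ge1$ that sum to $k_0$ over the two edges at each vertex. In the asymmetric case $k_0$ is even, and we take $n_e=k_0/2$. In the symmetric case $r$ is even, and we alternate $1$ and $k_0-1$.

Apply $\prod_e\partial_{\rho_e}^{n_e}$ at $\rho=0$ to the moment formula for the cumulant. Every term from a partition with two or more blocks is independent of some $\rho_e$, and drops out. The Gaussian density satisfies $\partial_{\rho_{ab}}p=\partial_a\partial_bp$ (Price, 1958), so the remaining term is

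$$\big(E[m(N)\mathrm{He}_{k_0}(N)]\big)^r=(k_0!\,c_{k_0})^r\ne0.$$

This contradiction proves the claim.

Delete from $Y'/\delta$ all the lines $\nu\cdot\omega$ with $\nu\ne0$. The result is $V+\delta^{-1}P_{00}m(Z)$. By (3) and (4) it is close to $W$ when $\delta$ is small and then $J$ is large. By Lemma 4(b), some scaled filter $C'$ makes $C'Y'$ close to $X$. Perturb $C'$ so that the required marginal cumulants are nonzero.

Finally, $Y'$ is a limit of normalized streams $w_jX$. Their marginals are Gaussian, so all mixed moments converge. For large $j$, $C'w_jX$ is the required source. ∎

Fix $\alpha\in(0,1)$ with $\pi\alpha$ generic. The *clock* is $\theta_t=\theta_0+\alpha t\in\mathbb R/2\mathbb Z$, with $\theta_0$ uniform and independent of $X$. An *offset* is a process $d(\theta_t)$ with $d$ real and square integrable. We require $d(\theta+1)=-d(\theta)$ in the symmetric case and $d(\theta+1)=d(\theta)$ in the asymmetric case.

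**Proposition 8 (The clock exists).** *$X+d$ is reachable for every offset $d$.*

*Proof.* Constants are auxiliary letters, so assume $d$ has mean zero. The expansion of $d(\pi^{-1}\arg\zeta)$ involves only $H_{pq}$ with $p\ne q$. The degree $p+q$ is odd in the symmetric case and even in the asymmetric case. Let $u$ be its truncation at degree $K$.

Take a source $W$ from Lemma 7, applied with $K+1$. For small $\delta$, Lemma 6 gives $c_k\ne0$ for every degree $k$ occurring in $u$. In $Y'/\delta$, rescale the lines in the ranges of the relevant $P_{pq}$ so that their limits in (4) have the coefficients of $u$. Delete the other lines with $\nu\ne0$. The result is reachable and has entropy rate $h(Y'/\delta)$. Its $L^2$ distance from $V+u(\zeta_t)$ tends to zero as $J\to\infty$.

Choose all the frequencies within $1/J$ of $\pi\alpha$. Let $\delta\to0$, with $J\to\infty$ fast enough. By (3) and Lemma 4(a), $W+u(e^{i\pi\alpha t}\zeta_0)$ is reachable, with $\zeta_0$ an independent standard complex Gaussian. Now let $W\to X$, and then $K\to\infty$. ∎

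## 4 With a clock, pooling can condition

Let $\mathcal C$ be the set of square-integrable streams $Y$, stationary functions of $(X,\theta)$, such that $Y+d$ is reachable for every offset $d$. It contains $X$. It is closed under offsets and positive scalars. It is closed under filters, since $C^{-1}d$ is an offset. It also contains any square-integrable stream $Y$ that is an $L^1$ limit of members $Y^j$ with $\liminf h(Y^j)\ge h(Y)$.

By Lemma 4(a), entropy rates may be computed given the clock. Consider a causal map that preserves the past $\sigma$-field given the clock, and is monotone and absolutely continuous in the current value, with derivative $D>0$ almost surely. The change-of-variables formula gives

$$h(\text{output})=h(\text{input})+E\log D.\tag{5}$$

A rung might destroy harmonics of the clock. The next lemma shows that a small perturbation prevents this.

**Lemma 9 (A rung keeps the clock).** *If $Y\in\mathcal C$, then $GY\in\mathcal C$.*

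*Proof.* Let $D_K$ be the space of mean-zero offsets that are trigonometric polynomials of degree at most $K$. For $d\in D_K$ write $W_d=Y_0+d(\theta_0)$ and $N_d=(G(Y+d))_0$. Let $\mu(d)$ be the orthogonal projection of $N_d$ onto $D_K$. The map $\mu$ is continuous, and

$$\langle\mu(d)-\mu(d'),d-d'\rangle=E[(N_d-N_{d'})W_d]+E[(N_{d'}-N_d)W_{d'}].$$

The monotone coupling uniquely maximizes covariance. So both terms are nonnegative, and they vanish only if $N_d=N_{d'}$. In that event $(d-d')(\theta_0)$ is almost surely a function of $W_d$. This is impossible for $d\ne d'$, because $(W_d,\theta_0)$ has a joint density and $d-d'$ has finite level sets.

Thus $\mu$ is injective, and it is open by invariance of domain. There are therefore arbitrarily small $d$ for which every harmonic of $D_K$ is present in $\mu(d)$. By Lemma 4(c) these harmonics are the lines of $G(Y+d)$ at the corresponding frequencies. By Lemma 4(b), $G(Y+d)+e$ is reachable for every $e\in D_K$. Let $d\to0$, and then $K\to\infty$. ∎

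Let the *phase* $v_t\in[0,1)$ be $\theta_t$ modulo one. In the symmetric case let $s_t=1$ for $\theta_t\in[0,1)$ and $s_t=-1$ otherwise. In the asymmetric case let $s_t=1$ always. The offsets are then the processes $s_td(v_t)$.

A *step stream* is a square-integrable stream of the form

$$Y_t=s_tf_i(s_tX_t,\dots,s_tX_{t-p})$$

when $v_t$ lies in the $i$th of finitely many intervals. Its *folded value* is $s_tY_t$. The law of the folded value given the clock depends only on the interval. A *phase set* is a finite union of intervals in $[0,1)$.

**Lemma 10 (A rung can act on part of the clock).** *Let $Y\in\mathcal C$ be a step stream, bounded on a phase set $A$ of length $|A|<1$. Let $a$ be a positive step function, and let $F$ be the distribution function of $Y_0$ given $v_0\in A$. Then $\mathcal C$ contains the stream equal to*

$$a(v_t)Y_t\ \text{ off }A,\qquad \Phi^{-1}\!\big(\tfrac12+|A|(F(Y_t)-\tfrac12)\big)\ \text{ on }A.$$

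*The set $A$ may be empty, in which case we call the operation a gain.*

*Proof.* We run the argument first with $A$ empty, where it needs only scalar multiples. We then run it in general, with gains available.

Let $|Y|\le b$ on $A$, and define $c$ by $\Pr\{|N|\le c\}=|A|$. Off $A$, choose an offset $z$, monotone in the phase for each sign, that has the law of $N$ given $|N|>c$. Both $a$ and the conditional law of $Y_0$ are then constant on each of finitely many intervals $I_i$ of values of $z$. Call these laws $\nu_i$.

Define $\psi$ on $|z|>c$ by $\psi'=1/a$ and the boundary values $\pm(b+1)$ at $\pm c$. It is odd in the symmetric case. Put

$$S=Y\ \text{ on }A,\qquad S=\psi(z)\ \text{ off }A,\qquad W^\varepsilon=S+\varepsilon Y\,1_{v\notin A}.$$

The Gaussianizer $g$ of $S_0$ satisfies $g(\psi(z))=z$, and on $[-b,b]$ it is the map in the statement. By Lemma 9, $\mathcal C$ contains the stream $Y^\varepsilon$ equal to $GW^\varepsilon$ on $A$ and to $(GW^\varepsilon-z)/\varepsilon$ off $A$.

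On $A$, $Y^\varepsilon\to g(Y)$ in probability, and the second moments are bounded.

Off $A$, let $H_i(w)=\Pr\{v_0\notin A,\ z\in I_i,\ \psi(z)\le w\}$. These functions are Lipschitz. Let $F_\varepsilon$ be the distribution function of $W_0^\varepsilon$. For $z$ interior to an interval, fixed $y$, and small $\varepsilon$, dominated convergence gives

$$\begin{aligned}F_\varepsilon(\psi(z)+\varepsilon y)&=|A|1_{z>0}+\sum_i\int H_i\big(\psi(z)+\varepsilon(y-y')\big)\,\nu_i(dy')\\&=\Phi(z)+\varepsilon\varphi(z)\,a\,\big(y-E[Y_0\mid z]\big)+o(\varepsilon).\end{aligned}$$

Hence $Y^\varepsilon\to a(Y-E[Y\mid\theta])$ almost surely off $A$.

For uniform integrability, let $S^\varepsilon$ have the law of $S_0$ and be monotonically coupled to $W_0^\varepsilon$. Then $(GW^\varepsilon)_0=g(S^\varepsilon)$. Optimality of this coupling gives $\|S^\varepsilon-S_0\|_2\le2\varepsilon\|Y_0\|_2$. The map $g$ is Lipschitz on each side of $[-b,b]$ and bounded on it, and $|S_0|\ge b+1$ off $A$. So off $A$, $|g(S^\varepsilon)-g(S_0)|$ is at most a constant times $|S^\varepsilon-S_0|$. Thus $Y^\varepsilon$ is bounded in $L^2$ and converges in $L^1$.

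By (1) and (5), $h(Y^\varepsilon)=h(Y)+h_N-h(W_0^\varepsilon)$. The lower limit is at least

$$h(Y)+h_N-h(S_0)=h(Y)+E\log g'(S_0),$$

which is the entropy rate of the limit. An offset restores the conditional mean. ∎

**Lemma 11 (Local ranking).** *Let $Y\in\mathcal C$ be a step stream, bounded on a phase set $A$ of positive length. Let $F_A$ be the distribution function of its folded value given $v_0\in A$. Applying $F_A$ to the folded value on $A$, and changing nothing elsewhere, gives a member of $\mathcal C$. Moreover $\mathcal C$ contains the stream $U$ with folded value $\Phi(s_tX_t)$.*

*Proof.* Use an offset to make the folded value positive on $A$. Split $A$ into $K\ge2$ phase sets, each with an equal share of every step interval, and apply Lemma 10 to each in turn. After a gain and an offset, the folded value $y$ has become $\chi_K(F_A(y))$. Here $\chi_K$ is an affine rescaling of $\Phi^{-1}$ on an interval of length $O(1/K)$ containing $1/2$. It tends to the identity in $C^1[0,1]$, and (5) allows the limit.

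For the second claim, take a step offset $e$ with values $-1,0,1$ and probabilities $\eta,1-2\eta,\eta$. Let $H_\eta$ be its Shannon entropy. As $M\to\infty$, $G(X+Me)$ converges in $L^1$ to a step stream that maps the three classes increasingly onto three consecutive slices of the normal law. The limit has entropy rate $h(X)-H_\eta$. The approximants have at least that rate, since $h(X_0+Me)\le h_N+H_\eta$. So the limit lies in $\mathcal C$.

It is bounded where $e=0$. Rank it locally there, which gives $U$ on those phases. The middle slice has entropy at most $h_N$, so the resulting rate is at least $h(X)-H_\eta-h_N=h(U)-H_\eta$. Let $\eta\to0$. ∎

Now take $1/(n+1)<\alpha<1/n$. Call $A_k=[(k-1)\alpha,k\alpha)$ *position $k$*, for $1\le k\le n$, and call $B=[n\alpha,1)$ the *spare phases*. Time divides into blocks of $n$ consecutive positions, separated by at most one spare time. The sign is constant within a block.

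Given the clock, each folded block $x$ of $U$ has the law $P_n$ of $(\Phi(X_1),\dots,\Phi(X_n))$. A *block stream* has folded blocks $T(x)$, for one bounded triangular map $T$, and equals $U$ on the spare phases. A *link* is a continuous, strictly increasing, piecewise linear map.

**Lemma 12 (Conditional links).** *Each of the following operations on folded blocks takes block streams in $\mathcal C$ to block streams in $\mathcal C$.*

*(a) Add $cx_i$ to $x_k$, for $i<k$.*

*(b) Apply a link to $x_k$.*

*(c) Add a bounded measurable function of $x_{<k}$ to $x_k$.*

*(d) Apply to $x_k$ a link that depends on the cell of $x_{<k}$ in a finite partition.*

*Proof.* (a) Apply the gain $\Lambda$ at position $i$ and $1/\Lambda$ at position $k$. Apply the filter $1+c\Lambda^{-2}z^{k-i}$, and undo the gains. The lagged coefficient is now $c$ at position $k$ and $O(1/\Lambda)$ elsewhere. The entropy rate is unchanged. Let $\Lambda\to\infty$.

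(b) We use the spare phases to shape the pooled law. Let $|x_k|\le b$. Up to a gain and an offset, the link $\lambda$ is a distribution function on $[-b,b]$ with linear pieces $I_1,\dots,I_m$. Split $B$ into intervals $B_i$ with lengths proportional to the increments of $\lambda$ on the $I_i$. On $B_i$, map the uniform folded value affinely onto $I_i$. The pooled folded distribution function on $B$ is now $\lambda$.

Split $A_k$ into $K$ equal intervals, and let $A'$ be one of them. Rank locally on $A'\cup B$. After a gain, the folded value on $A'$ is

$$\lambda(x_k)+\frac{\alpha}{K|B|}F_k(x_k),$$

where $F_k$ is the distribution function of $x_k$. On each $B_i$ the folded value is a strictly increasing function of the original uniform value. Local ranking on $B_i$ restores that value exactly.

Repeat for each of the $K$ intervals, and let $K\to\infty$. The maps converge uniformly to $\lambda$ and their derivatives are at least $\lambda'$. So (5) allows the limit.

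(c) Let $\ell$ be a linear form in $x_{<k}$ with a positive coefficient on $x_{k-1}$, and let $\chi$ be continuous and piecewise linear. By (a) and a gain, replace coordinate $k-1$ by $\ell$. Subtract $\ell/\varepsilon$ from $x_k$. Apply the link $y+\varepsilon\chi(y)$ to coordinate $k-1$, and add $1/\varepsilon$ times the result to $x_k$. Let $\varepsilon\to0$ and undo the first step. We have added $\chi(\ell)$ to $x_k$.

Sums of such functions approximate trigonometric polynomials uniformly on bounded sets. They are therefore dense in $L^1$ of the law of $x_{<k}$. These additions do not change the entropy rate, so we may pass to the limit. For $k=1$ the operation is an offset.

(d) By (c), add a large multiple of the cell index to $x_k$, so that the cells occupy disjoint intervals. One link then acts on each interval as prescribed, up to an additive constant depending on the cell. Remove the constants by (c). ∎

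*Proof of Theorem 1.* It remains to reach a normalized target $Y$, symmetric if $X$ is. Put $Y^*=\Phi(Y)-\frac12$. Since $GY^*=Y$, it suffices to show that $Y^*$ is reachable. Let $Q_n$ be the law of $(\Phi(Y_1),\dots,\Phi(Y_n))$.

A law of finite entropy on the unit cube is approximated in relative entropy by its dyadic histograms, mixed with a vanishing amount of the uniform law. These approximations are strictly positive, and their entropy is at least that of the law. Choose such an approximation $\bar Q$ within $1/n$ of $Q_n$ in total variation. Let $\bar P$ be one for $P_n$.

The Rosenblatt map of a positive histogram applies to each coordinate its conditional distribution function given the earlier ones. That function is a link depending only on their grid cell. So the map is a composition of operations (d), performed for $k=n,\dots,1$. Its inverse is another such composition, performed for $k=1,\dots,n$.

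Let $T$ be the Rosenblatt map of $\bar P$ followed by the inverse map of $\bar Q$. Then

$$\mathrm{KL}(TP_n\,\|\,\bar Q)=\mathrm{KL}(P_n\,\|\,\bar P).$$

The log density of $\bar Q$ is bounded. Refining $\bar P$ therefore puts $TP_n$ within $2/n$ of $Q_n$ in total variation, with

$$h(TP_n)\ge h(\bar Q)-1\ge nh(Y^*)-1.$$

By Lemmas 11 and 12, the stream with folded blocks $T(x)-\frac12$ is reachable. Let $n\to\infty$, choosing $\alpha$ anew for each $n$. These streams are uniformly bounded. A window of fixed length lies inside one block with probability tending to one. In the symmetric case the sign of a block does not affect the target law. So the finite-dimensional laws converge to those of $Y^*$.

By (5), the entropy rate is

$$h(U)+\alpha\big(h(TP_n)-h(P_n)\big).$$

Since $n\alpha\to1$ and $h(P_n)/n\to h(U)$, its lower limit is at least $h(Y^*)$. ∎

## 5 Empirical rungs and the pool

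The words above use population marginals, and their coefficients depend on the law. A pool removes both requirements.

An *empirical rung* with parameters $(k,n)$ takes the first $n$ values of its input, computed through the already frozen upstream letters. It sends their empirical $j/k$ quantiles to $z_j=\Phi^{-1}(j/k)$, for $0<j<k$. It interpolates linearly, extends with slope one, and freezes.

An *empirical chain* consists of such rungs and rational filters of order at most two. Once the data needed by all its rungs have arrived, it forecasts by pulling back the standard normal law. Before that time, or if two knots tie, it quotes the standard normal law itself. These chains are previsible, and there are countably many.

**Theorem 13 (The pool attains the entropy rate).** *Let $p_t$ be the predictive density of a Bayes mixture that gives positive weight to every empirical chain. Let $X$ be any ergodic stream with $EX_0^2<\infty$, not necessarily normalized. Let $f_t$ be the density of $X_t$ given its infinite past. Then, almost surely,*

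$$-\frac1T\sum_{t=1}^T\log p_t(X_t)\to h(X),\qquad \frac1T\sum_{t=1}^T\|p_t-f_t\|_1\to0.$$

*Proof.* First let $W$ be a square-integrable stream, and let $g_k$ be the interpolant built on any exact $j/k$ quantiles $q_j$ of $W_0$. On the inner cells, $g_k$ differs from the Gaussianizer $g$ by at most $\max_j(z_{j+1}-z_j)$, which tends to zero. On the two outer cells, $|g_k(W_0)|\le|g(W_0)|+|W_0|+O(1)$. So $g_k(W)\to GW$ in $L^2$.

Flatten the density of $W_0$ on each inner cell. This does not lower the entropy, and the flattened laws converge weakly. They are uniformly integrable, because each $|q_j|$ is at most $|W_0|$ on an adjacent cell. By Lemma 3 their entropies converge to $h(W_0)$. The outer cells contribute $o(1)$, so

$$k^{-1}\sum_{j=1}^{k-2}\log\big(k(q_{j+1}-q_j)\big)\to h(W_0).$$

The same holds for $N$ and the $z_j$. Subtracting gives $E\log g_k'(W_0)\to h_N-h(W_0)$. Hence $g_k(W)\to GW$ as streams.

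Almost every path of $X$ has empirical block laws that converge weakly, with second moments, to the true ones. Fix such a path. For any frozen upstream chain and any $k$, the next rung's knots converge to exact quantiles along a subsequence of $n$.

By induction on letters, every word applied to $X$ is then approximated by frozen empirical chains, in $L^2$ and in entropy rate. For such a chain, with output $Y$, the loss is an almost everywhere continuous function of a finite window, with quadratic growth. Its average along the path converges to

$$h(X)-h(Y)-E\log\varphi(Y_0).$$

By Corollary 2(b), applied to $GX$, this can be made arbitrarily close to $h(X)$. The mixture's cumulative loss exceeds any one chain's by at most a constant. So the upper limit of its average loss is at most $h(X)$.

The average of $-\log f_t(X_t)$ tends to $h(X)$ by the ergodic theorem. Put $\beta_t=\int\sqrt{p_tf_t}$. The product $\prod_{t\le T}\beta_t^{-1}\sqrt{p_t(X_t)/f_t(X_t)}$ is a nonnegative martingale, and so is almost surely bounded. Therefore

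$$0\le\sum_{t\le T}(1-\beta_t)\le\frac12\sum_{t\le T}\log\frac{f_t(X_t)}{p_t(X_t)}+O(1)\le o(T).$$

Both claims follow, since $\|p_t-f_t\|_1^2\le8(1-\beta_t)$. ∎

Fitting each filter to its own input by least squares does not suffice. Suppose the signs of $X$ are independent, fair, and independent of the magnitudes, as in a symmetric ARCH process. Then $GX$ is uncorrelated, every population least-squares coefficient is zero, and the chain never changes the gap.

## 6 Relatives

The grammar, the interior use of gaussianize, and the Bayes pool over chains come from the source paper. Cotton (2026) proves that recalibration which ignores the state cannot reduce the gap. Equation (1) agrees: only the filters change the gap. The rungs supply the coordinates in which the filters act. Conformal calibrators (Vovk et al., 2020) and modular conformal calibration (Marx et al., 2022) use the rank map once, at the end. Chen and Fan (2006) use it once, before a parametric copula model.

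The closest mathematical ancestor is iterative Gaussianization (Chen and Gopinath, 2000; Laparra et al., 2011; Meng et al., 2020). It alternates rotations with marginal Gaussianization of a finite vector, and its universality theorems give weak convergence. Draxler et al. (2023) study relative entropy for Gaussian inputs. Those arguments rest on rotations, which preserve the standard Gaussian law. No nontrivial filter in our alphabet preserves white noise. Our chain is also causal and applies one map at all times, and Theorem 1 identifies every reachable law with convergence of entropy.

Approximation by shift-equivariant systems has a separate lineage. Boyd and Chua (1985) use a bank of linear filters with a nonlinear readout. Li, Lin and Shen (2022) prove $L^p$ universality for one-channel residual convolutional networks on a finite periodic grid. In both, the designer controls the nonlinearity. Here it is set by the law of the stream, which is why the three cases arise. The principle that one non-Gaussian resource makes Gaussian operations universal has an analogue in quantum optics (Lloyd and Braunstein, 1999).

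Several ingredients are borrowed. The triangular map is due to Rosenblatt (1952). Building such maps from one-coordinate operations is standard for normalizing flows (Teshima et al., 2020). Operation (d) imitates Mondrian calibration (Vovk et al., 2005). Peligrad and Wu (2010) prove Gaussian limits for Fourier sums of regular stationary processes. Lemma 5 avoids regularity by using an entropy bound and independent copies. Universal forecasters for ergodic processes are long established (Algoet, 1992; Ryabko, 2009). What is new in Theorem 13 is that these two letters provide a sufficient dictionary.

## 7 Conclusion

On ergodic input with finite gap, chains of Gaussianizing steps and stable autoregressions are constrained only by Gaussianity and reflection symmetry. Neither constraint prevents whitening. So the conformal information gap can be made arbitrarily small without adding a letter to the grammar.

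The result is qualitative. The construction uses nested limits and sharply tuned filters, and it gives no depth bound or learning rate. It does not carry the finite-sample conformal certificate down the chain. The depth needed for a given gap, and the classification for nonergodic input, remain open.

## A The expansion

*Proof of Lemma 6.* Put $S=Z_0+\delta W_0$. Its distribution function is $F(w)=E\Phi(w-\delta W_0)$. The formal Taylor series of $F$ in $\delta$ is $e^{\mathcal L}\Phi$, where

$$\mathcal L=\sum_{r\ge2}\frac{\kappa_r(W_0)}{r!}(-\delta\partial_w)^r.$$

Following Cornish and Fisher (1938), solve $\Phi(g_\tau)=e^{\tau\mathcal L}\Phi$ for a formal series $g_\tau=w+O(\delta^2)$. Every derivative of $\Phi$ is $\varphi$ times a polynomial, so the coefficients are polynomials in $w$ and $\tau$. Differentiating in $\tau$ gives

$$\partial_\tau g_\tau=\sum_{r\ge2}\frac{\kappa_r(W_0)(-\delta)^r}{r!}\,\frac{\partial_w^r\Phi(g_\tau)}{\varphi(g_\tau)}.\tag{6}$$

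The last fraction equals $(-g_\tau)^{r-1}(g_\tau')^r$ plus terms of degree at most $r-2$ in $g_\tau$, each multiplied by $w$-derivatives of $g_\tau$.

Give the monomial $\delta^jw^i$ the weight $j-i$. Induction on $j$ in (6) shows that every term of $g_\tau-w$ has weight at least one. Indeed, at lower orders $g_\tau$ has weight at least $-1$, while $g_\tau'-1$ and the higher derivatives have weight at least two. The same count shows that the weight-one part of $g_1$ is

$$-\sum_{r\ge2}\kappa_r(W_0)\,\delta^rw^{r-1}/r!.\tag{7}$$

Let $\tilde g$ be $g_1$ truncated after order $\delta^M$. Fix $L$ with $M\ge L+2$, and put $w_\delta=\sqrt{2L\log(1/\delta)}$. Taylor's theorem gives $\tilde g(w)-w=O(\delta)$ and $\Phi(\tilde g(w))-F(w)=O(\delta^M)$, uniformly on $|w|\le w_\delta$. Within distance $O(\delta)$ of that range, $\varphi$ is at least a constant times $\delta^L$. So $g-\tilde g=O(\delta^{M-L})$ on the range.

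The event $|S|>w_\delta$ has probability $O(\delta^{L/4})$, because $W_0$ has all moments. Both $g(S)$, which is standard normal, and $\tilde g(S)$ have bounded fourth moments. Hence

$$\|g(S)-\tilde g(S)\|_2=O(\delta^{M-L}+\delta^{L/16}).$$

This is $O(\delta^{k+2})$ for suitable $L$ and $M$. The first two claims follow.

Finally, $k!\,c_k=E[g(S)\mathrm{He}_k(Z_0)]$. The expectation $E[S^i\mathrm{He}_k(Z_0)]$ is zero for $i<k$, equals $k!$ for $i=k$, and is bounded for $i>k$. For $k\ge2$, the weight bound leaves one contribution of order below $\delta^{k+2}$. It is the term $r=k+1$ of (7). ∎

## References

Source paper (2026). Manuscript on the fence-post transform as an operator in a grammar of distributional transforms.

Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* 20.

Boyd, S. and Chua, L. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32.

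Chen, S. and Gopinath, R. (2000). Gaussianization. *NIPS* 13.

Chen, X. and Fan, Y. (2006). Estimation of copula-based semiparametric time series models. *J. Econometrics* 130.

Cornish, E. and Fisher, R. (1938). Moments and cumulants in the specification of distributions. *Rev. Int. Statist. Inst.* 5.

Cotton, P. (2026). Marginally useful: an information-gap identity in conformal prediction. arXiv:2608.07479.

Draxler, F., Kühmichel, L., Rousselot, A., Müller, J., Schnörr, C. and Köthe, U. (2023). On the convergence rate of Gaussianization with random rotations. arXiv:2306.13520.

Itô, K. (1952). Complex multiple Wiener integral. *Japan. J. Math.* 22.

Laparra, V., Camps-Valls, G. and Malo, J. (2011). Iterative Gaussianization: from ICA to random rotations. *IEEE Trans. Neural Netw.* 22.

Li, Q., Lin, T. and Shen, Z. (2022). On the universal approximation property of deep fully convolutional neural networks. arXiv:2211.14047.

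Lloyd, S. and Braunstein, S. (1999). Quantum computation over continuous variables. *Phys. Rev. Lett.* 82.

Marx, C., Zhao, S., Neiswanger, W. and Ermon, S. (2022). Modular conformal calibration. arXiv:2206.11468.

Meng, C., Song, Y., Song, J. and Ermon, S. (2020). Gaussianization flows. arXiv:2003.01941.

Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* 38.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23.

Ryabko, B. (2009). Compression-based methods for nonparametric prediction and estimation of some characteristics of time series. *IEEE Trans. Inform. Theory* 55.

Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M. and Sugiyama, M. (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS* 33.

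Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Vovk, V., Petej, I., Toccaceli, P., Gammerman, A., Ahlberg, E. and Carlsson, L. (2020). Conformal calibrators. *COPA*, PMLR 128.
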